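**TECHNICAL NOTE**

Claude

*Autonomous unpublished manuscript*

# On Lipschitz Multipliers for the Intersection of Convex Sets

**Abstract.** Křivan's sufficient condition for the equality $T_K(x)\cap T_L(x)=T_{K\cap L}(x)$ asks for bounded multipliers in a formula for the support function of $K\cap L$. We determine how far "bounded" can be strengthened to "Lipschitz" on the dual unit sphere when an error $\epsilon>0$ is allowed. In a Hilbert space, if the condition holds with constant $c$ and $L\subset\bar B(0,p)$, then the Lipschitz constant $cp/(4\epsilon)$ can be achieved. Examples in $\mathbf R^3$ show that the factor $1/4$ cannot be lowered. Every real Banach space not isomorphic to a Hilbert space has two equivalent norms whose unit balls satisfy the condition but, for some $\epsilon>0$, admit no Lipschitz choice of multipliers.

**Key Words.** Contingent cone, support function, approximate multiplier, Lipschitz selection, characterization of Hilbert spaces.

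## 1. Introduction

Let $X,Y$ be real Hilbert spaces and $A\in\mathscr L(X,Y)$. Let $L\subset X$ and $K\subset Y$ be closed convex sets with $M:=L\cap A^{-1}(K)\ne\emptyset$. Křivan (Ref. 1) considered the following condition on their support functions: for some $c>0$ and all $e\in X^*$,

$$\sigma_M(e)=\inf\{\sigma_L(e-A^*e')+\sigma_K(e')\mid e'\in Y^*,\ \|e'\|\le c\|e\|\}. \tag{1}$$

He derived from it the formula $T_M(x)=T_L(x)\cap A^{-1}(T_K(Ax))$ for contingent cones. He also showed that, for bounded $L$, condition (1) follows from

$$0\in\operatorname{int}(K-A(L)). \tag{2}$$

The relation of such bounded decompositions to linear regularity and to the intersection formula is by now well understood (see Refs. 2–4).

Condition (1) controls the size of the multiplier $e'$. We ask whether its variation with $e$ can be controlled as well. For exact multipliers, it cannot. Let $D$ be the unit disc in $\mathbf R^2$, and let

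$$A=I,\qquad K=D+([-1,0]\times\{0\}),\qquad L=D+([0,1]\times\{0\}).$$

Then (1) and (2) hold. The only minimizer is $e'=e$ if the first coordinate of $e$ is positive, and $e'=0$ if it is negative, so no choice is continuous. We therefore allow an error $\epsilon$ in (1), as does the proof in Ref. 1, and look for the least Lipschitz constant of $e\mapsto e'$.

Several earlier results bear on this question. Sets of $\epsilon$-solutions of convex problems vary in a Lipschitz way, with constants of order $1/\epsilon$ (Ref. 5). Selecting from them by the Steiner point costs a factor of order $\sqrt n$ in $\mathbf R^n$, and there is no Lipschitz selector for convex sets in infinite dimensions (Ref. 6). Al'brecht (Ref. 7) found the orders in $\epsilon$ of Lipschitz constants for near-best approximation from a fixed finite-dimensional subspace. Balashov and Repovš (Ref. 8) solved a related approximate splitting problem by Lipschitz maps in Hilbert spaces. In Banach spaces, general theorems provide continuous decompositions along cones (Ref. 9) and selections that are pointwise Lipschitz on a dense set (Ref. 10).

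In this note, we obtain the dimension-free bound $cp/(4\epsilon)$ for $L\subset\bar B_X(0,p)$, together with a lower bound showing that $1/4$ is optimal. The upper bound uses a standard device, the proximal map (Ref. 11), in the form known as double smoothing (Ref. 12). Our main construction then shows that the Hilbert space assumption cannot be relaxed. With $Y=X$ and $A=I$, the existence of Lipschitz approximate multipliers for all pairs of bounded symmetric convex bodies and all $\epsilon>0$ forces $X$ to be isomorphic to a Hilbert space.

The classical results of this type concern exact Lipschitz retractions, which are turned into linear projections (Refs. 13–14). Here the sets are bounded and the error is fixed, so that linearization leaves a remainder. We control the remainder by Pisier's theorem (Ref. 15). Our two estimates are related in spirit to Enflo's argument on the cube (Ref. 16) and to the use of $K$-convexity by Mendel and Naor (Ref. 17).

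## 2. Main Results

All spaces are real. Let $X,Y$ be Banach spaces, let $A,K,L,M$ be as above, and let $L$ be bounded. We write $\sigma_L(e):=\sup_{x\in L}\langle e,x\rangle$ and denote closed balls by $\bar B_X(x,r)$. Put

$$G(e,e'):=\sigma_L(e-A^*e')+\sigma_K(e')-\sigma_M(e)\in[0,\infty].$$

**Definition 2.1.** An *$\epsilon$-multiplier* is a map $f$ from the unit sphere of $X^*$ into $Y^*$ such that $G(e,f(e))\le\epsilon$ for every $e$ on the sphere. By $\Lambda(\epsilon)\in[0,\infty]$, we denote the infimum of the Lipschitz constants of all $\epsilon$-multipliers.

The positively homogeneous extension of a Lipschitz $\epsilon$-multiplier is Lipschitz on $X^*$, with constant at most $2\operatorname{Lip}f+\sup\|f\|$. It satisfies

$$G(e,f(e))\le\epsilon\|e\|,\qquad e\in X^*. \tag{3}$$

**Theorem 2.1.** Let $X,Y$ be Hilbert spaces, let $L\subset\bar B_X(0,p)$ with $p>0$, and let (1) hold. Then, for every $\epsilon>0$, there is an $\epsilon$-multiplier $f$ with

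$$\sup\|f\|\le c,\qquad \operatorname{Lip}f\le cp/(4\epsilon).$$

**Proof.** Identify $X,Y$ with their duals. Let

$$\Phi(z,y):=\sigma_L(z-A^*y)+\sigma_K(y),\qquad\text{if }\|y\|\le c,$$

and let $\Phi(z,y):=\infty$ otherwise. This function is proper, convex, and lower semicontinuous. Put $\alpha:=p^2/(2\epsilon)$ and $\beta:=2\epsilon/c^2$. For $\|e\|=1$, let $(z,y)$ be the unique minimizer of

$$\Phi(z,y)+(\alpha/2)\|z-e\|^2+(\beta/2)\|y\|^2,$$

and set $f(e):=y$. Then $\|y\|\le c$, and

$$(\alpha(e-z),-\beta y)\in\partial\Phi(z,y). \tag{4}$$

If $(\tilde z,\tilde y)$ corresponds to $\tilde e$, the monotonicity of $\partial\Phi$ gives

$$\beta\|y-\tilde y\|^2\le\alpha\langle e-\tilde e,z-\tilde z\rangle-\alpha\|z-\tilde z\|^2\le(\alpha/4)\|e-\tilde e\|^2.$$

Hence, $\operatorname{Lip}f\le\frac12\sqrt{\alpha/\beta}=cp/(4\epsilon)$.

Now let $\|e'\|\le c$. Since $\sigma_L$ is $p$-Lipschitz, (4) yields

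$$\begin{aligned}\Phi(e,y)&\le\Phi(z,y)+p\|e-z\|\\&\le\Phi(e,e')+p\|e-z\|-\alpha\|e-z\|^2+\beta\langle y,e'-y\rangle\\&\le\Phi(e,e')+p^2/(4\alpha)+\beta c^2/4=\Phi(e,e')+\epsilon.\end{aligned}$$

Taking the infimum over $e'$ and using (1), we obtain $G(e,f(e))\le\epsilon$. □

From now on, $Y=X$ and $A=I$.

**Theorem 2.2.** Let $c>1$ and $0<\epsilon<1/2$. In the Euclidean space $\mathbf R^3$, there exist a plane $K$ and a closed convex set $L\subset\bar B(0,1)$ such that (1) and (2) hold and

$$\Lambda(\epsilon)\ge\frac{\sqrt{c^2-1}}{4\epsilon}-\frac12. \tag{5}$$

In $\ell_2$, there is a single pair of closed convex sets $K,L$, with $L\subset\bar B(0,1)$, which satisfies (1) and (2) and for which (5) holds for all $\epsilon\in(0,1/2)$.

**Proof.** Let $0<a<1$, $b:=\sqrt{c^2-1}$, and $d:=\sqrt{1-a^2}$. Define

$$n_\pm:=(\pm a,d,\pm b),\qquad m_\pm:=(\pm a,d,0),$$

$$\Gamma:=\{x\mid\langle n_+,x\rangle\le0,\ \langle n_-,x\rangle\le0\},\qquad L:=\Gamma\cap\bar B(0,1),\qquad K:=\{x\mid x_3=0\}.$$

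For every real $t$, the point $(-abt,-bd|t|,t)$ belongs to $\Gamma$ and has norm $c|t|$. Thus, $\bar B(0,1/c)\subset K-L$, which gives (2).

To verify (1), write $e=\bar e+(0,0,e_3)$ with $\bar e\in K$. Let $w$ be the projection of $\bar e$ onto the cone $\Gamma\cap K$. Then

$$\bar e=w+sm_++tm_-,\qquad s,t\ge0,\qquad w\perp sm_++tm_-.$$

In particular, $\sigma_M(e)\ge\|w\|$. Put $e':=(0,0,e_3-b(s-t))$. We have $\sigma_K(e')=0$ and

$$\sigma_L(e-e')=\sigma_L(w+sn_++tn_-)\le\|w\|,$$

so that $G(e,e')=0$. Since $m_\pm$ are unit vectors, $|s-t|\le\|sm_++tm_-\|\le\|\bar e\|$. Therefore,

$$\|e'\|\le|e_3|+b\|\bar e\|\le c\|e\|.$$

Let $f$ be an $\epsilon$-multiplier. As $\sigma_K(f(m_\pm))$ is finite, $f(m_\pm)=(0,0,t_\pm)$. We have $\sigma_M(m_\pm)=0$, and both points $\pm(b,0,-a)/(a+b)$ belong to $L$. Testing $\sigma_L$ at these points gives

$$a|t_++b|\le\epsilon(a+b),\qquad a|t_--b|\le\epsilon(a+b).$$

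Since $\|m_+-m_-\|=2a$, it follows that

$$\operatorname{Lip}f\ge b/a-\epsilon(a+b)/a^2. \tag{6}$$

The choice $a=2\epsilon$ gives (5).

For the last assertion, take the Hilbert sum of copies of $\mathbf R^3$ indexed by the rational $a\in(0,1)$. Define $K$ and $\Gamma$ blockwise, and intersect $\Gamma$ with the unit ball of the sum to obtain $L$. The above formulas, applied in every block, prove (1) and (2). The same test points prove (6) for every rational $a$. It remains to let $a\to2\epsilon$. □

**Remark 2.1.** Letting $c\to\infty$ and dilating $L$, we see that the factor $1/4$ in Theorem 2.1 cannot be lowered for any fixed ratio $\epsilon/p\in(0,1/2)$. For fixed $c>1$, the order $1/\epsilon$ is optimal, but we do not close the gap between $\sqrt{c^2-1}$ and $c$.

**Theorem 2.3.** For a Banach space $X$, the following statements are equivalent:

(i) $X$ is isomorphic to a Hilbert space.

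(ii) For all intersecting closed convex sets $K,L\subset X$ such that $L$ is bounded and (1) holds, $\Lambda(\epsilon)=O(1/\epsilon)$ as $\epsilon\downarrow0$.

(iii) For the closed unit balls $K,L$ of any two equivalent norms on $X$, $\Lambda(\epsilon)<\infty$ for every $\epsilon>0$.

The proof requires a definition and three lemmas. We write $E:=X^*$ and denote the Euclidean norm of $\mathbf R^n$ by $|\cdot|$.

**Definition 2.2.** Let $P,W$ be finite-dimensional subspaces of $E$, and let $\theta>0$. A map $g:E\to E$ is a *$\theta$-splitting* of $(P,W)$ if, for all $v\in P$ and $w\in W$,

$$\operatorname{dist}(v+w-g(v+w),P)+\operatorname{dist}(g(v+w),W)\le\theta(1+\|v\|^2+\|w\|^2). \tag{7}$$

Lemma 2.1 is standard. Lemma 2.2 encodes any sequence of pairs of subspaces in one pair of convex bodies. Lemma 2.3 finds pairs of subspaces that are hard to split.

**Lemma 2.1.** Let $Z$ be an infinite-dimensional Banach space, $F$ a finite-dimensional subspace, and $Z_1$ a closed subspace of finite codimension. For every $n$, there is a linear map $J:\mathbf R^n\to Z_1$ such that

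$$|z|/6\le\operatorname{dist}(Jz,F)\le\|Jz\|\le|z|,\qquad z\in\mathbf R^n.$$

**Proof.** Choose finitely many functionals $\phi_i$ of norm one with $\|x\|\le2\max_i|\phi_i(x)|$ on $F$. Let $Z_0$ be the intersection of $Z_1$ and their kernels. For $x_0\in Z_0$ and $x\in F$, we have $\|x\|\le2\|x_0+x\|$, hence $\|x_0\|\le3\|x_0+x\|$. Dvoretzky's theorem (see Ref. 18) provides $J:\mathbf R^n\to Z_0$ with $|z|/2\le\|Jz\|\le|z|$. □

**Lemma 2.2.** Let $X$ be infinite dimensional, and let $(P_k,W_k)$, $k=1,2,\ldots$, be pairs of finite-dimensional subspaces of $E$. There are two equivalent norms on $X$ whose closed unit balls $K,L$ have the following property. If $0<\epsilon\le1$ and $\Lambda(\epsilon)<\infty$, then the pairs $(P_k,W_k)$ have $(1200\sqrt\epsilon)$-splittings with a common Lipschitz constant.

**Proof.** We first choose $x_k\in X$ and $e_k\in E$ such that $P_k+W_k$ annihilates $x_k$ and

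$$\|x_k\|\le1,\qquad\|e_k\|\le6,\qquad\langle e_j,x_k\rangle=\delta_{jk}.$$

At step $k$, apply Lemma 2.1 with $n=1$, with $F=\operatorname{span}\{x_j\mid j<k\}$, and with $Z_1$ the subspace of $X$ annihilated by $P_k$, $W_k$, and $e_1,\ldots,e_{k-1}$. Put $x_k:=J1$. The Hahn–Banach theorem then gives $e_k$.

Define

$$L:=\{x\in\bar B_X(0,2)\mid|\langle e_k+v,x\rangle|\le1\ \text{ for all }k\text{ and }v\in P_k,\ \|v\|\le1/2\},$$

and define $K$ in the same way, with $W_k$ in place of $P_k$. Both sets are closed, convex, symmetric, and bounded, and both contain $\bar B_X(0,1/7)$. Hence, they are the unit balls of equivalent norms.

Fix $k$, and let $\Pi e:=e-\langle e,x_k\rangle e_k$, so that $\|\Pi\|\le7$. Let $h\in\bar B_X(0,1)$ be annihilated by $P_k$, and put

$$x:=x_k+(h-\langle e_k,h\rangle x_k)/91.$$

Then $\|x-x_k\|\le1/13$, and $\langle e_k+v,x\rangle=1$ for $v\in P_k$. For $j\ne k$ and $\|v\|\le1/2$,

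$$|\langle e_j+v,x\rangle|\le1/2+(13/2)(1/13)=1.$$

Thus $x\in L$, and so $\sigma_L(e)\ge\langle e,x_k\rangle+\langle\Pi e,h\rangle/91$ for all $e\in E$. Since $P_k$ is weak* closed, taking the supremum over $h$ gives

$$\operatorname{dist}(\Pi e,P_k)\le91[\sigma_L(e)-\langle e,x_k\rangle].$$

The same estimate holds for $K$ and $W_k$. Consequently, for all $e,e'\in E$,

$$\operatorname{dist}(\Pi e-\Pi e',P_k)+\operatorname{dist}(\Pi e',W_k)\le91[G(e,e')+\sigma_M(e)-\langle e,x_k\rangle]. \tag{8}$$

Let $f$ be a Lipschitz map on $E$ satisfying (3). Take $e=2e_k+v+w$, where $v\in P_k$ and $w\in W_k$ are arbitrary. Then $\Pi e=v+w$ and $\langle e,x_k\rangle=2$. Since $\sigma_L$ is 2-Lipschitz,

$$\sigma_L(e_k+v)\le1+2\max\{\|v\|-1/2,0\}\le1+\|v\|^2,$$

and likewise $\sigma_K(e_k+w)\le1+\|w\|^2$. It follows that

$$\sigma_M(e)-2\le\|v\|^2+\|w\|^2.$$

Moreover, $\|e\|\le13+\|v\|^2+\|w\|^2$. For $e'=f(e)$, the right-hand side of (8) is therefore at most

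$$91[13\epsilon+2(\|v\|^2+\|w\|^2)].$$

Apply this to $\sqrt\epsilon\,v$ and $\sqrt\epsilon\,w$, and divide by $\sqrt\epsilon$. We find that

$$g_k(z):=\epsilon^{-1/2}\,\Pi f(2e_k+\sqrt\epsilon\,z)$$

is a $(1200\sqrt\epsilon)$-splitting of $(P_k,W_k)$. Its Lipschitz constant is at most $7\operatorname{Lip}f$. □

For the last lemma, let $\gamma$ be a standard Gaussian vector in $\mathbf R^n$. We denote expectation by $\mathbb E$ and write $\|h\|_2:=(\mathbb E\|h(\gamma)\|^2)^{1/2}$. For a linear map $u:\mathbf R^n\to E$, $uz=\sum z_iu_i$, put

$$\ell(u):=\|u\gamma\|_2,\qquad s(u):=\Big(\sum_i\|u_i\|^2\Big)^{1/2},$$

$$\pi_2(u):=\inf\{\|S\|_{HS}\mid S\in\mathscr L(\mathbf R^n,\mathbf R^n),\ \|uz\|\le|Sz|\text{ for all }z\},$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. This is the 2-summing norm of $u$, but only the displayed formula will be used.

Replacing $S$ by $(S^*S+tI)^{1/2}$ with small $t>0$, we may restrict the infimum to invertible $S$. The function $\pi_2$ is subadditive: if $t_i=\|S_i\|_{HS}$, then

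$$(|S_1z|+|S_2z|)^2\le(t_1+t_2)(|S_1z|^2/t_1+|S_2z|^2/t_2),$$

and the quadratic form on the right has trace $(t_1+t_2)^2$. Also,

$$s(u)\le\pi_2(u)\le\sqrt n\,\|u\|\le\sqrt n\,\ell(u).$$

Hence, the following constant is finite:

$$C_n:=\sup\{\pi_2(u)\mid u:\mathbf R^n\to E,\ \ell(u)=1\}.$$

For a square-integrable vector-valued function $h$ of $\gamma$, define the linear map $\hat h$ on $\mathbf R^n$ by

$$\hat hz:=\mathbb E[\langle\gamma,z\rangle h(\gamma)].$$

We use three known results.

(a) *Equivalence of Gaussian moments* (see Ref. 19, Chapter 3). There is an absolute constant $\kappa_0$ such that $(\mathbb E\|u\gamma\|^4)^{1/2}\le\kappa_0\ell(u)^2$ for every linear map $u$ from $\mathbf R^n$ into a Banach space.

(b) *Kwapień's theorem* (Ref. 20). If, for some $C$, we have $s(u)/C\le\ell(u)\le Cs(u)$ for all $n$ and all $u:\mathbf R^n\to E$, then $E$ is isomorphic to a Hilbert space.

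(c) *Pisier's theorem* (Ref. 15; see Ref. 18, Chapter 2, for the Gaussian form). At least one of the following holds. Either, for every $n$, there are $v_1,\ldots,v_n\in E$ with

$$\tfrac12\sum|z_i|\le\Big\|\sum z_iv_i\Big\|\le\sum|z_i|,\qquad z\in\mathbf R^n, \tag{9}$$

or there is a constant $\kappa$ such that, for all $n$ and all square-integrable $E$-valued $h$,

$$\ell(\hat h)\le\kappa\|h\|_2. \tag{10}$$

**Lemma 2.3.** Suppose that $X$ is not isomorphic to a Hilbert space. Then there is $\theta\in(0,1)$ such that, for every $N>0$, some pair $(P,W)$ of finite-dimensional subspaces of $E$ has no $N$-Lipschitz $\theta$-splitting.

**Proof.** The spaces $X$ and $E$ are infinite dimensional, and $E$ is not isomorphic to a Hilbert space. We claim that one of the following cases occurs.

*Case 1.* For some $R$, there are linear maps $u$ into $E$ with $\ell(u)=1$, $\pi_2(u)<R$, and $s(u)$ arbitrarily small.

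*Case 2.* Inequality (10) holds, and $\sup_nC_n=\infty$.

Indeed, if (9) can be satisfied for every $n$, then $uz:=n^{-1}\sum z_iv_i$ has $\pi_2(u)\le1$, $\ell(u)\ge1/3$, and $s(u)\le n^{-1/2}$. After normalization, this gives Case 1. If $\sup_nC_n<\infty$, the first inequality in (b) holds for some $C$. The second must then fail for every $C$, which again gives Case 1. By (c), only Case 2 remains.

*Proof in Case 1.* Fix $\theta>0$ with

$$5\theta(1+313\kappa_0R^2)\le1/2.$$

Given $N$, take $u:\mathbf R^n\to E$ as in Case 1 with $s(u)<1/(2N)$. Choose an invertible $S$ with $\|uz\|\le|Sz|$ and $\|S\|_{HS}\le R$. Then $T:=uS^{-1}$ has norm at most one. Let $U$ be the range of $u$. By compactness, there is a finite-dimensional subspace $F\subset X$ such that

$$\|v\|\le2\sup\{\langle v,x\rangle\mid x\in F,\ \|x\|\le1\},\qquad v\in U.$$

Take $J:\mathbf R^n\to X$ from Lemma 2.1 for this $F$, and let $Q:=J^*:E\to\mathbf R^n$. Then $\|Q\|\le1$. By the Hahn–Banach theorem, every $z\in\mathbf R^n$ equals $Qw$ for some $w\in F^\perp$ with $\|w\|\le6|z|$. Lift in this way the vertices of a polytope lying between the balls of radii 1 and 2 about the origin, and let $W\subset F^\perp$ be the span of these lifts. Then every $z$ equals $Qw$ for some $w\in W$ with $\|w\|\le12|z|$. Moreover,

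$$\|v\|\le2\operatorname{dist}(v,W),\qquad v\in U. \tag{11}$$

Set $P:=\{TQw-w\mid w\in W\}$, and suppose that $g$ is an $N$-Lipschitz $\theta$-splitting of $(P,W)$. For a given value of $\gamma$, choose $w\in W$ with $Qw=S\gamma$ and $\|w\|\le12|S\gamma|$. Then

$$u\gamma=(TQw-w)+w,\qquad\|TQw-w\|\le13|S\gamma|.$$

Put $\Delta:=\theta(1+313|S\gamma|^2)$. By (a), $5\|\Delta\|_2\le1/2$. By (7), there is $y\in W$ such that

$$r:=u\gamma-g(u\gamma)-(TQy-y)$$

satisfies $\|r\|+\operatorname{dist}(g(u\gamma),W)\le\Delta$. The vector $u\gamma-TQy=r+g(u\gamma)-y$ belongs to $U$, so (11) bounds its norm by $2\Delta$. Hence, $\|g(u\gamma)-y\|\le3\Delta$. With $h(\gamma):=Qg(u\gamma)$, we obtain

$$\|u\gamma-Th(\gamma)\|\le5\Delta.$$

The function $h$ is Lipschitz with values in $\mathbf R^n$, and $|\partial_ih|\le N\|u_i\|$ almost everywhere. The Gaussian Poincaré inequality, applied to each coordinate, gives

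$$\|h-\mathbb Eh\|_2^2\le\sum_i\|\partial_ih\|_2^2\le N^2s(u)^2.$$

By the symmetry of $\gamma$, we have $\ell(u)\le\|u\gamma-v\|_2$ for every constant vector $v$. Therefore,

$$1=\ell(u)\le\|u\gamma-T\mathbb Eh\|_2\le5\|\Delta\|_2+Ns(u)<1,$$

a contradiction.

*Proof in Case 2.* Fix $\theta>0$ with

$$(24+14\kappa)(1+5\kappa_0)\theta\le1/4.$$

Given $N$, take $n$ with $C_n>4N$, and take $u:\mathbf R^n\to E$ with $\ell(u)=1$ and $\pi_2(u)\ge C_n/2$. Since $\pi_2(u)\le C_n$, there is an invertible $S$ with

$$\|S\|_{HS}=1,\qquad\|uz\|\le2C_n|Sz|,\qquad z\in\mathbf R^n. \tag{12}$$

Let $W$ be the range of $u$. Take $J:\mathbf R^n\to E$ from Lemma 2.1 with $F=W$, and let $P$ be the range of $JS-u$. Suppose that $g$ is an $N$-Lipschitz $\theta$-splitting of $(P,W)$. Put

$$h(\gamma):=g(JS\gamma),\qquad\Delta:=\theta(1+\|(JS-u)\gamma\|^2+\|u\gamma\|^2).$$

Since $\ell(JS-u)\le2$, it follows from (a) that $\|\Delta\|_2\le(1+5\kappa_0)\theta$.

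Apply (7) to $JS\gamma=(JS-u)\gamma+u\gamma$. As $\Delta>0$, there is a point $\zeta=\zeta(\gamma)$ with rational coordinates such that

$$r:=JS\gamma-h-(JS-u)\zeta$$

satisfies $\|r\|+\operatorname{dist}(h,W)\le2\Delta$. Taking the first such point in a fixed enumeration makes $\zeta$ a Borel function. Let $\xi:=\gamma-\zeta$ and $q:=u\zeta-h$. Then $JS\xi=r+h-u\zeta$ and $q=r-JS\xi$. Consequently,

$$|S\xi|\le6\operatorname{dist}(JS\xi,W)\le12\Delta,\qquad\|q\|\le14\Delta. \tag{13}$$

In particular, $\xi$ and $q$ are square integrable. The identity $u\gamma=h+u\xi+q$ gives

$$u=\hat h+u\hat\xi+\hat q.$$

We estimate the three terms. For $x\in\bar B_X(0,1)$, Gaussian integration by parts gives

$$\langle\hat hz,x\rangle=\mathbb E\,\partial_z\langle h,x\rangle\le N|Sz|,$$

where $\partial_z$ is the derivative in the direction $z$. Hence, $\pi_2(\hat h)\le N$. By (12), Bessel's inequality, and (13),

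$$\pi_2(u\hat\xi)\le2C_n\|S\hat\xi\|_{HS}\le2C_n\|S\xi\|_2\le24C_n\|\Delta\|_2.$$

By (10) and (13),

$$\pi_2(\hat q)\le C_n\ell(\hat q)\le14\kappa C_n\|\Delta\|_2.$$

Adding these estimates, we obtain

$$C_n/2\le\pi_2(u)\le N+C_n/4,$$

which contradicts $C_n>4N$. □

**Proof of Theorem 2.3.** Assume (i). Under an equivalent Hilbert norm, $L$ remains bounded and (1) remains valid with another constant. Apply Theorem 2.1, extend the multiplier homogeneously, and restrict it to the original unit sphere. In view of (3), this proves (ii).

Assume (ii), and let $K,L$ be the unit balls of equivalent norms. Their polars are weak* compact, so

$$M^\circ=\operatorname{co}(K^\circ\cup L^\circ).$$

Thus, every $e$ can be written as $\sigma_M(e)[tv+(1-t)w]$, with $v\in K^\circ$, $w\in L^\circ$, and $t\in[0,1]$. The functional $e':=\sigma_M(e)tv$ satisfies $G(e,e')=0$. Since $M$ and $K^\circ$ are bounded, (1) holds. As $\Lambda$ is nonincreasing, (iii) follows.

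Finally, suppose that (i) fails. By Lemma 2.3, there are $\theta\in(0,1)$ and pairs $(P_k,W_k)$ such that the $k$th pair has no $k$-Lipschitz $\theta$-splitting. Let $K,L$ be given by Lemma 2.2, and put $\epsilon:=(\theta/1200)^2$. Then $\Lambda(\epsilon)=\infty$, so (iii) fails. □

**Remark 2.2.** Theorem 2.3 has no analogue for locally Lipschitz multipliers. In any Banach space, if $L$ is bounded and (1) holds, the dual unit sphere is covered by open sets on each of which one fixed $e'$ satisfies $G(\cdot,e')<\epsilon$. Since $G$ is convex in $e'$, a locally finite, locally Lipschitz partition of unity gives a locally Lipschitz $\epsilon$-multiplier. The bodies constructed above therefore satisfy (1) and (2) and have locally Lipschitz multipliers of every accuracy. Only the global Lipschitz bound fails.
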